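# Oracle lower bounds for differentiated oligopolistic markets with concave cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The number of queries needed to compute an $\varepsilon$-equilibrium of a Nash-Cournot market is analysed when demand is known and linear, costs are unknown and concave, and profits are strongly concave in own output. If each price depends only on total output, $O(\log^2(1/\varepsilon))$ evaluations of marginal costs suffice for any fixed number of firms, provided that at most two marginal costs may fall faster than the corresponding prices. With three such firms, every deterministic algorithm based on marginal costs and regularized best replies needs $\Omega(\varepsilon^{-1/12})$ queries. This holds even if the equilibrium is unique and the excess concavity is an arbitrarily small constant. For four firms in two segments with firm-specific cross effects, $\Omega(\varepsilon^{-1/6})$ queries are needed even by randomized algorithms that also evaluate costs.

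**Keywords** Oligopoly · concave costs · oracle complexity · strategic substitutes · gap function

## 1 Introduction

In a Cournot market a few firms choose their outputs and prices adjust to the supply. With convex costs and standard conditions on demand, an equilibrium can be computed quickly. The problem reduces to one equation in total output (Szidarovszky and Yakowitz, 1977), and polynomial algorithms are known even for networks of markets when costs depend on each firm's total production (Hajiaghayi and Mahdavi, 2026).

Economies of scale make costs concave. Equilibria still exist (Novshek, 1985; Kukushkin, 1994), but much less is known about their computation. Muu et al (2008) treat piecewise linear costs. Bigi and Passacantando (2017) give each firm $i$ a concave quadratic cost $c_i$ and a price that falls with total output at its own rate $d_i$. They compute equilibria by descent on gap functions under a monotonicity condition. When all the rates equal $d$, the condition for their D-gap algorithm reads $c_i''>-d$, which is the stability condition of Hahn (1962). The question addressed here is whether some restriction of this kind is needed for fast computation with general concave costs.

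The classical lower bounds for fixed points and stationary points (Hirsch et al, 1989; Vavasis, 1993; Hollender and Zampetakis, 2023) do not answer it, since they hide a path in an arbitrary function of at least two variables. In a market with known demand the only unknowns are functions of one variable, and best replies are nonincreasing. Moreover, for nondecreasing best replies and a fixed number of players, polylogarithmically many queries suffice (see Etessami et al (2020)).

This paper shows that the restriction is needed, in the following sense. Section 2 introduces the model and the oracles. Section 3 gives an algorithm with polylogarithmic complexity when prices depend on total output and at most two firms violate $c_i''\ge -d_i$. Section 4 proves that three such firms force a complexity polynomial in $1/\varepsilon$ on all deterministic algorithms that use marginal costs and regularized best replies. A similar bound follows for Kukushkin's integer fixed point problem with three players. Section 5 shows that, with four firms and an arbitrarily small further differentiation of demand, a polynomial lower bound holds also for randomized algorithms that evaluate costs, and hence for gap function methods.

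The hard markets have piecewise quadratic costs with many pieces. No hardness is claimed for exactly quadratic costs, and the exponents are not claimed to be optimal.

## 2 Differentiated oligopoly models and oracles

Each of $n$ firms chooses $x_i\in[0,1]$ and earns $\pi_i(x)=x_ip_i(x)-c_i(x_i)$, where
$$p_i(x)=m_i-d_iS_i(x),\qquad S_i(x)=x_i+\sum_{j\ne i}\beta_{ij}x_j .$$
The numbers $d_i>0$, $m_i>nd_i$ and $\beta_{ij}\in(0,1]$ are fixed and known. The demand of Bigi and Passacantando (2017) is the case $\beta_{ij}\equiv1$, in which every $S_i$ is the total output $S$.

Marginal costs are supposed to be Lipschitz and to satisfy, for a known $\delta\in[0,1)$,
$$-(1+\delta)d_i\le c_i''\le 0\quad\text{almost everywhere.}\tag{1}$$
It is convenient to describe the costs through the functions
$$\gamma_i(t)=\frac{m_i-c_i'(t)}{d_i}-t,\tag{2}$$
whose slopes lie in $[-1,\delta]$. The marginal profit of firm $i$ is $d_i(\gamma_i(x_i)-S_i(x))$, so $\pi_i$ is strongly concave in $x_i$ with modulus $(1-\delta)d_i$. In particular, an equilibrium exists.

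Given $\alpha\ge0$ and $x\in\mathbb R^n$, the regularized best reply $[y_\alpha(x)]_i$ maximizes $\pi_i(t,x_{-i})-\alpha(t-x_i)^2/2$ over $t\in[0,1]$. It is the unique solution of
$$t=\Pi\left(\frac{d_i\gamma_i(t)-d_i\sum_{j\ne i}\beta_{ij}x_j+\alpha x_i}{d_i+\alpha}\right),\tag{3}$$
where $\Pi$ is the projection on $[0,1]$. All norms below are maximum norms.

**Definition 1** A point $x\in[0,1]^n$ is an *$\varepsilon$-equilibrium* if $\|x-y_0(x)\|\le\varepsilon$. It is *$\theta$-stationary* if, for all $i$,
$$x_i<1\ \Rightarrow\ \gamma_i(x_i)\le S_i(x)+\theta,\qquad x_i>0\ \Rightarrow\ \gamma_i(x_i)\ge S_i(x)-\theta .$$

By strong concavity, a point at which no firm $i$ can gain more than $(1-\delta)d_i\varepsilon^2/2$ is an $\varepsilon$-equilibrium. Hence the lower bounds below also hold, with halved exponents, if accuracy is measured in profits.

**Lemma 1**

- a) *If $x$ is an $\varepsilon$-equilibrium, then $y_0(x)$ is $(n-1)\varepsilon$-stationary.*
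- b) *If $x$ is $\theta$-stationary, then it is a $\theta/(1-\delta)$-equilibrium.*

*Proof* Let $y=y_0(x)$. The two implications for firm $i$ hold with $\theta=0$ at $(y_i,x_{-i})$. Under the assumption of a), $|S_i(y_i,x_{-i})-S_i(y)|\le(n-1)\varepsilon$, which proves the claim.

As for b), the function $t\mapsto\gamma_i(t)-S_i(t,x_{-i})$ decreases at rate at least $1-\delta$. If $y_i>x_i$, it is at most $\theta$ at $x_i$ and nonnegative at $y_i$, so $y_i-x_i\le\theta/(1-\delta)$. The case $y_i<x_i$ is symmetric. $\square$

An algorithm learns about the costs through queries of the following types, and may perform any computation between them.

- (O1) Given $i$ and $t$, return $c_i'(t)$ and the one-sided derivatives of $c_i'$ at $t$ that exist.
- (O2) Given $i$, $x$ and $\alpha\ge0$, return $[y_\alpha(x)]_i$.
- (O3) Given $i$ and $t$, return $c_i(t)$.

Projection, extragradient and best reply methods use (O1) or (O2). The gap and D-gap algorithms of Bigi and Passacantando (2017), with nonnegative regularization parameters, use (O2) and (O3).

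Suppose $\gamma_i$ differs from a known constant by at most $r$. By (3), the answer to (O2) lies within $r$ of the point obtained by replacing $\gamma_i$ with that constant. This point depends on the query alone and is called its *centre*. The centre of a query (O1) or (O3) is its argument $t$.

For $0<\delta\le1/2$, let $\mathcal C_\delta$ be the class of markets whose costs are increasing, continuously differentiable and piecewise quadratic, with
$$c_i(0)=0,\qquad |c_i''+d_i|\le\delta d_i .$$
Any $\delta$-Lipschitz piecewise linear functions $\gamma_i\le n-1$ define such a market through (2).

On $\mathcal C_\delta$, $O(n/\varepsilon)$ queries (O1) always suffice. Indeed, by Lemma 1 b) it is enough to interpolate the $\gamma_i$ on a grid of mesh $\varepsilon$ and take an equilibrium of the interpolated market.

## 3 A bisection algorithm

Suppose $n\ge2$, $\beta_{ij}\equiv1$ and $c_i''\ge-d_i$ for $i\ge3$, so that $\gamma_3,\dots,\gamma_n$ are nonincreasing. As in Szidarovszky and Yakowitz (1977), the outputs of these firms will be recovered from the total. The total, in turn, will be parametrized by the output of firm 1.

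Truncate each $\gamma_i$ to the range $[-1,n+1]$. Since $S(x)\in[0,n]$, this does not affect stationarity with a tolerance smaller than 1. Given $\varepsilon\in(0,1)$, set
$$\theta=\frac{(1-\delta)\varepsilon}{(n+3)^2},\qquad \Gamma_i(t)=\gamma_i(\Pi t)-\theta\,\Pi t-\frac{t-\Pi t}{\theta}\quad(t\in\mathbb R).$$
Each $\Gamma_i$ is $\theta^{-1}$-Lipschitz, at most $n+1$ on $[0,\infty)$ and at least $-2$ on $(-\infty,1]$. For $i\ge3$ it is a decreasing bijection of $\mathbb R$ with a $\theta^{-1}$-Lipschitz inverse. For $t\in[-1,2]$ define
$$X=\Gamma_1(t),\quad z_1=t,\quad z_i=\Gamma_i^{-1}(X)\ \ (i\ge3),\quad z_2=X-\sum_{i\ne2}z_i,\quad \psi(t)=\Gamma_2(z_2)-X.\tag{4}$$
Notice that $z_i\in[-2,3]$ for $i\ge3$.

---

**Bisection algorithm**

**Step 0.** Set $t^-=-1$ and $t^+=2$.

**Step 1.** Set $t=(t^-+t^+)/2$. Compute $z_3,\dots,z_n$ within $\theta^3$ by bisection. Use these values in (4) to obtain $z_2$ and an estimate $\tilde\psi$ of $\psi(t)$.

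**Step 2.** If $|\tilde\psi|\le2\theta$, return $x=(\Pi z_1,\dots,\Pi z_n)$.

**Step 3.** Set $t^-=t$ if $\tilde\psi<0$ and $t^+=t$ otherwise. Go to Step 1.

---

**Theorem 1** *Suppose (1) holds, $\beta_{ij}\equiv1$ and $c_i''\ge-d_i$ for $i\ge3$. Then the bisection algorithm returns an $\varepsilon$-equilibrium after $O\big(n\log^2\frac{n}{(1-\delta)\varepsilon}\big)$ evaluations of marginal costs.*

*Proof* At $t=-1$ one has $X>n+1$, hence $z_i<0$ for $i\ne2$, $z_2>0$ and $\psi(-1)<0$. At $t=2$ one has $X<-2$, hence $z_i>1$ for $i\ne2$, $z_2<0$ and $\psi(2)>0$.

The function $\psi$ is Lipschitz with modulus $2n\theta^{-3}\le\theta^{-4}$, and $|\tilde\psi-\psi(t)|\le n\theta^2\le\theta$. Therefore $[t^-,t^+]$ always contains a zero of $\psi$, and the algorithm stops at the latest when $t^+-t^-\le\theta^5$. This gives the number of evaluations.

At termination $\sum_iz_i=X$ and $|\Gamma_i(z_i)-X|\le2\theta$ for all $i$. If $X>n+2$, all the $z_i$ would be negative. If $X<-3$, they would all exceed 1. Both cases contradict $\sum_iz_i=X$. Hence
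$$|z_i-x_i|=\theta\,|\Gamma_i(z_i)-\Gamma_i(x_i)|\le(n+5)\theta,\qquad |S(x)-X|\le n(n+5)\theta .$$
If $x_i<1$, then $z_i\le x_i$ and $\gamma_i(x_i)\le X+3\theta$. If $x_i>0$, then $z_i\ge x_i$ and $\gamma_i(x_i)\ge X-2\theta$. Thus $x$ is $(n+3)^2\theta$-stationary, and Lemma 1 b) applies. $\square$

## 4 Lower bounds for three firms

Let $n=3$ and $\beta_{ij}\equiv1$. If all the $\gamma_i$ are close to 1, total output is close to 1 at any equilibrium. After rescaling, the equilibrium conditions approximately take the form $f(u)=g(v)=h(u+v)$.

**Definition 2** A *coincidence* of a triple of functions $f,g,h:\mathbb R\to\mathbb R$ is a point $(u,v,w)$ such that $|u+v-w|<1$ and any two of $f(u)$, $g(v)$, $h(w)$ differ by less than $1/2$. Its *positions* are $u$, $v$ and $w/2$.

Two triples *agree* on $A\subseteq\mathbb R$ if their first two functions coincide on $A$ and their third functions coincide on $2A=\{2t:t\in A\}$. Consider the triples
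$$T^\pm:\qquad f(u)=u,\quad g(v)=v,\quad h(w)=w/2\pm1 .$$
They have no coincidence, since at any coincidence of any triple
$$f(u)=u,\ \ g(v)=v\quad\Longrightarrow\quad|h(w)-w/2|<1.\tag{5}$$

### 4.1 Reversing a finite set of observations

Given a triple that starts as $T^+$ and ends as $T^-$, bisection would search for a coincidence to the left of any place where $T^-$ is observed. The following lemma shows that no small set of such observations justifies this step.

**Lemma 2** *Let $k\ge1$, $M=100k^5$ and $L\ge M$ be integers, and let $K$ be a set of at most $k$ integers in $[M,L-M]$. There exists a triple of piecewise linear, $L$-Lipschitz functions such that*

- a) *it agrees with $T^+$ outside $(0,L)$, the functions $f$ and $g$ map $[0,L]$ into itself, and $h$ maps $[0,2L]$ into $[1,L+1]$;*
- b) *it agrees with $T^-$ on $K+[-1,1]$;*
- c) *it has no coincidence.*

*Proof* If $K$ is empty, take $T^+$. Otherwise, write $A^r=A+[-r,r]$, with sums and differences of sets taken elementwise. Define

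- $B$ as the union of the connected components of $(2K-K)^6$ that meet $K$;
- $Z$ as the union of the connected components of $(K+B)^4$ that meet $2K$;
- $Y=(Z-B)^4$.

Then $K^6\subseteq B$, $(2K)^4\subseteq Z$ and $K^4\subseteq Y$. All components have integer endpoints, so distinct components of a set are at distance at least 1. Consequently,
$$\begin{aligned}v\in(2K-K)^6,\ \operatorname{dist}(v,B)<1\ &\Longrightarrow\ v\in B,\\ w\in(K+B)^4,\ \operatorname{dist}(w,Z)<1\ &\Longrightarrow\ w\in Z.\end{aligned}\tag{6}$$

The sets $B$ and $Z$ have at most $k$ components each. Their total lengths are at most $12k^2$ and $k(12k^2+8k)\le20k^3$, respectively. Hence $Y$ is a union of at most $k^2$ intervals of total length at most $40k^4$. In turn, $Z^3-Y$ is a union of at most $k^3$ intervals of total length at most $66k^5$. These two sets contain at most $41k^4$ and $67k^5$ integers, respectively. Thus there are integers
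$$a\in[1,M-2]\setminus Y,\qquad b\in[L-M+13k^2,\,L-1]\setminus(Z^3-Y).$$
The set $D=Z^3-b$ is disjoint from $Y$. The bounds on the lengths also give
$$B\subseteq[3,b-1],\qquad Z\subseteq[4,L+b-5],\qquad D\subseteq(-\infty,L-2].$$

At the integer points of $[0,L]$ and $[0,2L]$, respectively, set
$$f(u)=\begin{cases}0&u\le a\text{ or }u\in D,\\ u&u\in K^1\text{ or }u=L,\\ L-1&\text{otherwise,}\end{cases}\qquad g(v)=\begin{cases}v&v\in K^1,\\ L-2&v\in B\setminus K^1,\\ L&v>b,\\ 0&\text{otherwise,}\end{cases}$$
$$h(w)=\begin{cases}w/2-1&w\in(2K)^2,\\ 1&w=0\text{ or }w\in Z\setminus(2K)^2,\\ L+1&\text{otherwise.}\end{cases}$$
The cases do not overlap. Interpolate linearly between consecutive integers and extend by $T^+$. The Lipschitz bound, a) and b) are immediate. To prove c), suppose $(u,v,w)$ is a coincidence.

*Location of $w$.* One of $u,v$ is smaller than $(w+1)/2$. If $w\le0$ or $w\ge2L$, both $f$ and $g$ stay below $(w+1)/2$ on $(-\infty,(w+1)/2)$, while $h(w)=w/2+1$. This is impossible, so $0<w<2L$.

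Hence $h(w)\ge1$, and both $f(u)$ and $g(v)$ are positive. It follows that $u>a$, $v>2$ and $w>2$. If $h(w)=L+1$, then $u,v>L+1/2$ and so $w>2L$, which has been excluded. Therefore $\operatorname{dist}(w,Z)<1$.

*Location of $v$.* If $v\ge b+1$, then $g(v)\ge L$ and $f(u)>L-1$. This gives $u>L-1$ and $w>L+b-1$, contradicting $\operatorname{dist}(w,Z)<1$. If $b<v<b+1$, then $u\in D$ and $f(u)=0$, again a contradiction. Thus $v\le b$. Since $g(v)>0$, it follows that
$$\operatorname{dist}(v,B)<1,\qquad g(v)\le L-2,\qquad f(u)<L-1 .$$

*Location of $u$.* The two previous steps give $u\in(Z-B)^3$, so $\lfloor u\rfloor$ and $\lceil u\rceil$ belong to $Y$. Therefore both exceed $a$ and neither lies in $D$. At each of them $f$ is at least as large as its argument, so $f(u)\ge u$. Since $f(u)<L-1$, one of them lies in $K^1$, and hence $u\in K^2$.

*Conclusion.* Now $w\in(K+B)^4$, and (6) gives $w\in Z$. Thus $h(w)\le w/2-1$. Moreover, $h(w)>f(u)-1/2\ge M-3>1$, which on $Z$ forces $w\in(2K)^3$. Then $v\in(2K-K)^6$, and (6) gives $v\in B$. Thus $g(v)\ge v$. Altogether,
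$$h(w)\le\frac w2-1<\frac{u+v}2-\frac12\le\max\{f(u),g(v)\}-\frac12,$$
in contradiction with Definition 2. $\square$

### 4.2 Deterministic algorithms

As in Hirsch et al (1989), the instance is built while the algorithm runs. Lemma 2 allows the equilibrium to be moved past earlier queries without changing their answers.

**Theorem 2** *Let $n=3$, $\beta_{ij}\equiv1$, $0<\delta\le1/2$ and $\varepsilon>0$. Consider any deterministic algorithm that uses only (O1) and (O2) and makes fewer than*
$$k=\left\lfloor\tfrac14(\delta/\varepsilon)^{1/12}\right\rfloor$$
*queries. Then there is a market in $\mathcal C_\delta$, with a unique equilibrium, for which its output is not an $\varepsilon$-equilibrium.*

*Proof* Assume $k\ge1$ and set $M=100k^5$, $N=1000k^6$ and $\eta=\delta/N^2$. Then $\rho:=2\varepsilon/\eta\le2\cdot10^6/4^{12}<1/4$.

*The triples.* A state consists of an integer $s\in[4,400k^6]$, finitely many intervals in $[4,s]$ called blocks, and a triple. The blocks and the half-line $[s,\infty)$ are at mutual distance at least 5. The triple has the following form.

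- On a block $[\sigma,\sigma+L]$ it agrees with a translate $\big(\sigma+\tilde f(u-\sigma),\ \sigma+\tilde g(v-\sigma),\ \sigma+\tilde h(w-2\sigma)\big)$ of a triple from Lemma 2.
- On the rest of $(-\infty,s]$ it agrees with $T^+$.
- On $[s,\infty)$ it agrees with $\big(u,\ v,\ \max\{s+1,w/2-1\}\big)$.

Every coincidence of such a triple satisfies
$$f(u)=u,\qquad g(v)=v,\qquad h(w)=s+1.\tag{7}$$
Indeed, at a position in a block or in the half-line, the value of the function is within 1 of that set. Hence the three positions meet at most one of these sets. They cannot meet a block, by Lemma 2 a) and c). Therefore $f(u)=u$ and $g(v)=v$, and (5) forces $h(w)=s+1$.

*The markets.* A state defines a market through
$$\gamma_1(t)=1-\eta f(Nt),\qquad\gamma_2(t)=1-\eta g(Nt),\qquad\gamma_3(t)=1-\eta h(N-Nt).$$
On $[0,N]$ the three functions are $N$-Lipschitz, with $0\le f,g\le N$ and $1\le h\le N/2-1$. Thus the market lies in $\mathcal C_\delta$ and $|\gamma_i-1|\le1/(2N)$.

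Let $x$ be an $\varepsilon$-equilibrium and $y=y_0(x)$. Put
$$u=Ny_1,\quad v=Ny_2,\quad w=N(1-y_3),\quad\lambda=(1-S(y))/\eta,$$
and $(\ell_1,\ell_2,\ell_3)=(f(u),g(v),h(w))$. Lemma 1 a) gives
$$y_i<1\ \Rightarrow\ \ell_i\ge\lambda-\rho,\qquad y_i>0\ \Rightarrow\ \ell_i\le\lambda+\rho.\tag{8}$$
If $\lambda>0$, some $y_i$ is smaller than 1. If $\lambda<0$, some $y_i$ is positive. Hence $-\rho\le\lambda\le N+\rho$ and $|u+v-w|=N\eta|\lambda|<1$.

The point $y$ is interior, as the following cases show.

- If $y_3=1$, then $w=0$ and $\min\{u,v\}<1/2$. Then (8) gives $1=h(0)\le\min\{u,v\}+2\rho<1$.
- If $y_3=0$, then $w=N$ and $\max\{u,v\}>(N-1)/2>s$. Then (8) gives $N/2-1=h(N)\ge\max\{u,v\}-2\rho>N/2-1$.
- Consequently $0<y_3<1$ and $3/4<\lambda<N-1$. Since $f$ and $g$ fix $0$ and $N$, (8) excludes the values 0 and 1 for $y_1$ and $y_2$.

Thus $|\ell_i-\lambda|\le\rho$ for all $i$, and $(u,v,w)$ is a coincidence. By (7), $|u-(s+1)|<1/2$. Since $N\varepsilon<1/2$,
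$$|Nx_1-(s+1)|<1.\tag{9}$$
At an exact equilibrium (8) holds with $\rho=0$, so $u=v=\lambda=s+1$. These values determine $y$, so the equilibrium is unique.

*The adversary.* A query with centre $t$ marks an integer nearest to $Nt$ if it concerns firm 1 or 2, and an integer nearest to $N(1-t)/2$ if it concerns firm 3. If the mark is $j$, the answer remains valid in any later state whose triple agrees with the current one on $[j-1,j+1]$. For (O2) this follows from (3) and $|\gamma_i-1|\le1/(2N)$. The output $x$ is treated as a last query to firm 1 with centre $x_1$, so there are at most $k$ marks.

Start with $s=4$ and no blocks, and maintain the property that no mark lies in $[s,s+M)$. A query whose mark is outside this interval is answered from the current state. Otherwise, the state is changed as follows before the query is answered.

Let $e\ge s+M$ be the least integer such that $(e-M,e+M+5)$ contains no earlier mark. The earlier marks in $[s,e]$ then lie in $[s+M,e-M]$, and the current triple agrees with $T^-$ within distance 1 of them. Apply Lemma 2 to these marks, translated by $-s$, with $L=e-s$. Make $[s,e]$ a new block and replace $s$ by $e+5$. All earlier answers remain valid. The new mark is smaller than $e$, so the property is preserved.

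It remains to bound $s$. Each mark excludes at most $2M+4$ values of $e$. Any mark that excludes a value below the chosen one lies in the new block, so it never does this again. Hence, at all times,
$$s\le4+k(M+5)+k(2M+4)\le400k^6 .$$

In the final state the mark of the output is outside $[s,s+M)$. Therefore (9) fails, and $x$ is not an $\varepsilon$-equilibrium. $\square$

Theorems 1 and 2 locate the threshold for these algorithms both in the curvature and in the number of firms. The bound $c_i''\ge-d_i$ can be dropped for two firms, but it cannot be relaxed by any fixed amount for three.

Theorem 2 does not cover randomized algorithms or queries (O3), and whether they help in this market is left open. They do help in a different problem with a similar oracle, the unconstrained search for stationary points in one dimension (Chewi et al, 2023).

### 4.3 Integer quantities

Kukushkin (1994) proved that nonincreasing maps $r_i:\{0,\dots,(n-1)T\}\to\{0,\dots,T\}$ always admit a point $z$ with $z_i=r_i(\sum_{j\ne i}z_j)$ for all $i$. For $n=2$ the map $r_1\circ r_2$ is nondecreasing, so bisection finds such a point with $O(\log T)$ evaluations.

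**Corollary 1** *For $n=3$, every deterministic algorithm that finds such a point needs at least $\lfloor\frac14(T/2)^{1/12}\rfloor$ evaluations of the maps in the worst case.*

*Proof* Take a market in $\mathcal C_{1/2}$ with $\beta_{ij}\equiv1$. The best reply $R_i$ of firm $i$ is a nonincreasing function of the total output of its rivals. Set $r_i(j)=\lfloor TR_i(j/T)\rfloor$. Each evaluation of $r_i$ takes one query (O2), and a fixed point $z$ gives the $(1/T)$-equilibrium $z/T$. Theorem 2 applies. $\square$

## 5 Lower bounds for four firms

Let firms 1 and 2 form one segment, and firms 3 and 4 another. Firm $i$ gives weight 1 to the output of its own segment and weight $\beta_i$ to that of the other, where
$$0<\beta_1<\beta_2\le1,\qquad0<\beta_3<\beta_4\le1.\tag{10}$$
Thus $S_i(x)=\langle a_i,(x_1+x_2,\,x_3+x_4)\rangle$, with $a_i=(1,\beta_i)$ for $i=1,2$ and $a_i=(\beta_i,1)$ for $i=3,4$. The weights may be arbitrarily close to 1. In this section constants depend only on them.

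### 5.1 Markets from pairs of curves

The costs of each segment can encode an arbitrary plane curve, so that equilibria correspond to crossings of two curves. Computational versions of such crossing problems were studied by Adler et al (2016).

Let $\Lambda,R\ge1$, and let $P,Q:[0,1]\to[-R,R]^2$ be piecewise linear and $\Lambda$-Lipschitz, with
$$\begin{aligned}P(0)&=(0,-R),&P(1)&=(0,R),&|P_1|&\le R-1,\\ Q(0)&=(-R,0),&Q(1)&=(R,0),&|Q_2|&\le R-1.\end{aligned}\tag{11}$$
Given $\eta>0$ and $\mathbf 1=(1,1)$, define
$$\begin{aligned}\gamma_1(t)&=\langle a_1,\mathbf 1+\eta P(t)\rangle,&\gamma_2(t)&=\langle a_2,\mathbf 1+\eta P(1-t)\rangle,\\ \gamma_3(t)&=\langle a_3,\mathbf 1+\eta Q(t)\rangle,&\gamma_4(t)&=\langle a_4,\mathbf 1+\eta Q(1-t)\rangle.\end{aligned}\tag{12}$$

**Lemma 3** *There is $\kappa\in(0,1/2]$ such that the following holds for $0<\delta\le1/2$, $\eta=\kappa\delta/(\Lambda R)$ and $\varepsilon\le\kappa\eta$. The market (12) lies in $\mathcal C_\delta$, and for any $\varepsilon$-equilibrium $x$ the point $y=y_0(x)$ satisfies $\|P(y_1)-Q(y_3)\|<1$.*

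*Proof* The bounds $|\gamma_i'|\le2\eta\Lambda\le\delta$ and $\gamma_i\le2+2\eta R\le3$ give the first claim.

Write $(y_1+y_2,\,y_3+y_4)=\mathbf 1+\eta z$, and let $A_1,\dots,A_4$ be the points $P(y_1)$, $P(1-y_2)$, $Q(y_3)$, $Q(1-y_4)$. By Lemma 1 a),
$$y_i<1\ \Rightarrow\ \langle a_i,z-A_i\rangle\ge-3\kappa,\qquad y_i>0\ \Rightarrow\ \langle a_i,z-A_i\rangle\le3\kappa.\tag{13}$$
If $z_1>0$ then $y_1>0$, and if $z_1<0$ then $y_1<1$. Hence $|z_1|\le\beta_1|z_2|+2R+3\kappa$. Likewise $|z_2|\le\beta_3|z_1|+2R+3\kappa$, so $\|z\|=O(R)$. It follows that
$$|y_1-(1-y_2)|=\eta|z_1|=O(\kappa/\Lambda),\qquad\|A_1-A_2\|=O(\kappa).$$

If $y_1,y_2\in(0,1)$, then (13) and the linear independence of $a_1,a_2$ give $\|z-P(y_1)\|=O(\kappa)$.

If $y_1=0$ or $y_2=1$, then both $y_1$ and $1-y_2$ are $O(\kappa/\Lambda)$. For small $\kappa$ this gives $y_1<1$ and $y_2>0$. By (13), $z-P(0)$ is then within $O(\kappa)$ of the cone
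$$\{v:\langle a_1,v\rangle\ge0\ge\langle a_2,v\rangle\},$$
on which $-v_2\ge|v_1|$ by (10). The case $y_1=1$ or $y_2=0$ is symmetric, with $P(1)$ and the opposite cone.

Therefore $z$ is within $O(\kappa)$ of $P(y_1)$ or of $U=\{v:|v_2|\ge R+|v_1|\}$. In the same way, it is within $O(\kappa)$ of $Q(y_3)$ or of $V=\{v:|v_1|\ge R+|v_2|\}$. By (11), $U$ is at distance at least 1 from $V$ and from the image of $Q$, and $V$ is at distance at least 1 from the image of $P$. For small $\kappa$, the only remaining possibility gives $\|P(y_1)-Q(y_3)\|=O(\kappa)<1$. $\square$

### 5.2 Randomized algorithms with cost values

The crossing will be placed at the end of a random list, following the idea of a hidden random path that goes back to Aldous (1983). Away from the elements of the list, neither the curves nor their integrals will carry any information.

**Theorem 3** *Under (10) there is $c>0$ such that the following holds for all $0<\delta\le1/2$ and $\varepsilon>0$. If a randomized algorithm makes at most $q$ queries of types (O1), (O2), (O3) and returns an $\varepsilon$-equilibrium with probability at least $1/2$ on every market in $\mathcal C_\delta$, then*
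$$q+1\ge c\,(\delta/\varepsilon)^{1/6}.$$

*Proof* Fix an integer $k\ge2$, and set $N=k^2+1$ and $R=20N$. Split $\{2,\dots,N\}$ into $k$ groups of $k$ consecutive integers. Draw $j_r$ uniformly from group $r$, independently for $r=1,\dots,k$, and put $j_0=1$. The integers $j_0<\dots<j_k$ are called nodes. Let $\xi^*=12j_k$.

*Two lattice paths.* For any two consecutive terms $\xi<\xi'$ of the sequence $0,12j_0,\dots,12j_k$, consider the path
$$(\xi,-4)\to(\xi,4)\to(\xi'-4,4)\to(\xi'-4,0)\to(\xi+4,0)\to(\xi+4,-4)\to(\xi',-4).$$
Concatenate these paths and append the segment from $(\xi^*,-4)$ to $(\xi^*,4)$. The result is a simple path with axis-parallel sides and vertices in $4\mathbb Z^2$.

Let $\mathcal P$ and $\mathcal Q$ be the lattice paths that run alongside it at distance 1, on its right and on its left, respectively. They are disjoint. Each side at height 0 is travelled leftwards, so $\mathcal P$ contains $[\xi+5,\xi'-5]\times\{1\}$ and $\mathcal Q$ contains $[\xi+5,\xi'-5]\times\{-1\}$.

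Extend the two paths at the start by
$$\mathcal P:\ (0,-R)\to(1,-R)\to(1,-4),\qquad\mathcal Q:\ (-R,0)\to(-R,-4)\to(-1,-4),$$
and at the end by
$$\begin{aligned}\mathcal P:&\ (\xi^*+1,4)\to(\xi^*+4,4)\to(\xi^*+4,1)\to(12N+6,1)\to(12N+6,R)\to(0,R),\\ \mathcal Q:&\ (\xi^*-1,4)\to(\xi^*+4,4)\to(\xi^*+4,-1)\to(R,-1)\to(R,0).\end{aligned}$$
The extended paths meet only in $[\xi^*+1,\xi^*+4]\times[1,4]$. Disjoint unit edges of the lattice are at distance at least 1. Hence any point of $\mathcal P$ at distance less than 1 from $\mathcal Q$ lies in
$$W=[\xi^*,\xi^*+5]\times[0,5].$$

*The parametrization.* Split $[0,1]$ into $N+2$ equal cells numbered $0,\dots,N+1$. In what follows the upper sign refers to $P$ and the lower sign to $Q$.

During cell $j\in\{1,\dots,N\}$ each curve moves along its own path from $(12j-6,\pm1)$ to $(12j+6,\pm1)$. If $j$ is not a node, the segment between these points lies on the path, and the curve covers it at constant speed. For $j<j_k$ this motion runs against the orientation of the path. Cells $0$ and $N+1$ cover, at constant speed, the initial part up to $(6,\pm1)$ and the final part from $(12N+6,\pm1)$. These two parts do not depend on the random choices.

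If $j$ is a node, the arc between the two points has length $O(k)$ and depends only on $j$ and the adjacent nodes. It passes through the four points
$$(12j-6,\pm1),\quad(12j\pm1,-3),\quad(12j\pm1,3),\quad(12j+6,\pm1),$$
whose convex hull contains a ball of fixed radius around $(12j,\pm1)$. Traverse the arc in a fraction $c'/k$ of the cell, where $c'$ is a small absolute constant, and spend the remaining time in pauses at these four points. The motion shifts the mean position over the cell by $O(c')$ from $(12j,\pm1)$. Thus the pauses can be chosen to make this mean exactly $(12j,\pm1)$, as it is when $j$ is not a node.

The resulting curves satisfy (11) and are $\Lambda$-Lipschitz with $\Lambda=Ck^4$, for an absolute constant $C$. The curve $P$ visits $W$ only during cell $j_k$.

Define the market by (12), with $\eta$ as in Lemma 3, and suppose $\varepsilon\le\kappa\eta$. Then the first coordinate of every $\varepsilon$-equilibrium is within $\varepsilon$ of cell $j_k$.

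*The information in a query.* The integrals of $P$ and $Q$ over a whole cell do not depend on the random choices. Hence a cost value is determined by the curves on the one cell that contains the corresponding parameter.

Moreover, each $\gamma_i$ differs from $1+\beta_i$ by at most $2\eta R$. Since $\Lambda\ge12(N+2)$, both $2\eta R$ and $\varepsilon$ are smaller than half the length of a cell. Consequently each query specifies, through its centre, at most two cells, and the curves on these cells determine the answer. Treat the output as query number $q+1$, specifying the cells within $\varepsilon$ of $x_1$. A correct output must specify cell $j_k$.

*The probability of success.* Suppose $q+1<k$, and fix the random bits of the algorithm. Call query number $t$ *lucky* if it specifies a cell $j_r$ with $r>t$.

Consider a simulated run in which query $t$ is answered as if the cells $j_r$ with $r>t$ carried straight segments at constant speed. The algorithm may be extended arbitrarily to inconsistent answers. The answer to query $t$ depends only on $j_1,\dots,j_{t+1}$, so the simulated query $t$ depends only on $j_1,\dots,j_t$. Each cell belongs to at most one group, so this query is lucky with probability at most $2/k$.

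The true run has the same queries as the simulated one up to and including the first lucky query, and a correct output is lucky. Averaging over the random bits gives $1/2\le2(q+1)/k$. Thus $q+1\ge k/4$, which also holds when $q+1\ge k$.

Finally, $\kappa\eta=\kappa^2\delta/(\Lambda R)$ is at least a constant multiple of $\delta k^{-6}$. Take the largest $k$ with $\varepsilon\le\kappa\eta$. If no $k\ge2$ qualifies, then $\delta/\varepsilon$ is bounded and the claim holds for small $c$. $\square$

Theorem 3 applies to any merit function and any linesearch that can be evaluated through (O1), (O2) and (O3). Hence no such descent method, using a bounded number of queries per iteration, reduces $\|x-y_0(x)\|$ at a linear rate with constants uniform over $\mathcal C_\delta$, however small $\delta>0$ is.

## References

- Adler A, Daskalakis C, Demaine ED (2016) The complexity of Hex and the Jordan curve theorem. In: 43rd International Colloquium on Automata, Languages, and Programming (ICALP 2016)
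- Aldous D (1983) Minimization algorithms and random walk on the $d$-cube. *Annals of Probability* 11(2):403–413
- Bigi G, Passacantando M (2017) Differentiated oligopolistic markets with concave cost functions via Ky Fan inequalities. Technical report, Dipartimento di Informatica, Università di Pisa
- Chewi S, Bubeck S, Salim A (2023) On the complexity of finding stationary points of smooth functions in one dimension. In: Algorithmic Learning Theory (ALT 2023), arXiv:2209.07513
- Etessami K, Papadimitriou C, Rubinstein A, Yannakakis M (2020) Tarski's theorem, supermodular games, and the complexity of equilibria. In: Innovations in Theoretical Computer Science (ITCS 2020), arXiv:1909.03210
- Hahn FH (1962) The stability of the Cournot oligopoly solution. *Review of Economic Studies* 29(4):329–331
- Hajiaghayi M, Mahdavi M (2026) Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931
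- Hirsch MD, Papadimitriou CH, Vavasis SA (1989) Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity* 5(4):379–416
- Hollender A, Zampetakis M (2023) The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157
- Kukushkin NS (1994) A fixed-point theorem for decreasing mappings. *Economics Letters* 46(1):23–26
- Muu LD, Nguyen VH, Quy NV (2008) On Nash–Cournot oligopolistic market equilibrium models with concave cost functions. *Journal of Global Optimization* 41(3):351–364
- Novshek W (1985) On the existence of Cournot equilibrium. *Review of Economic Studies* 52(1):85–98
- Szidarovszky F, Yakowitz S (1977) A new proof of the existence and uniqueness of the Cournot equilibrium. *International Economic Review* 18(3):787–789
- Vavasis SA (1993) Black-box complexity of local minimization. *SIAM Journal on Optimization* 3(1):60–80
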